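# Stable Formulas as Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Apt and Bezem execute first-order formulas over an arbitrary interpretation. They prove their mechanism complete on the assumption that the computation reaches a verdict. We replace this assumption by a semantic one. A formula is *stable* at an input if one set of partial valuations describes its solutions in all extensions of the interpretation. Stability is necessary for any sound black-box mechanism to return a complete set of such answers.

We give a total computable translation after which the original, terminating mechanism solves every stable formula without errors. On unstable formulas this translation can be wrong. A second translation preserves logical equivalence, loses no verdict of the original mechanism, and is complete for the stable formulas whose quantifiers have everywhere stable bodies. No computable translation both preserves logical equivalence and is complete for all stable formulas. For fixed quantifier rank $k$ our translations have $(k+1)$-fold exponential cost, and this height is necessary in the worst case.

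## 1 Introduction

### 1.1 Restricted Completeness

In the approach of Apt and Bezem (1999), a formula $\phi$ and an initial valuation $\alpha$ give rise to a finite computation tree $[\![\phi]\!]_\alpha$. Each leaf is a success, a failure or an error. The tree is *determined* if it has a success leaf or has only failure leaves. Their Soundness Theorem says that both verdicts are correct. Their Restricted Completeness Theorem says that a determined tree is successful exactly when the formula is satisfiable.

As they point out, the second theorem holds for every sound mechanism. It even holds for one that always reports an error. Later refinements (Apt 2000, Apt and Vermeulen 2002) avoid more errors and are again proved sound, but their theorems do not say which errors can be avoided.

### 1.2 Completeness under a Semantic Hypothesis

A mechanism that only applies the functions and relations of an interpretation cannot tell this interpretation from a larger one. If it is sound, then any complete set of answers it returns must remain correct in all larger interpretations. We call a formula *stable* when such a set exists.

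We show that this necessary condition is also sufficient, and that termination can be kept. The mechanism of Apt and Bezem is left unchanged, and the formula is translated before it is run. There are two translations. Both are total, computable and independent of the interpretation.

- The *bold* translation yields all solutions, without errors, whenever the formula is stable at the given input. On unstable formulas it need not be sound.
- The *cautious* translation is sound for all formulas. It is complete for the stable formulas that are *tame*, meaning that the body of each quantifier block is everywhere stable. All quantifier-free formulas are tame.

Both translations retain every verdict of the original mechanism. We also determine the height of the tower of exponentials that completeness costs. The results concern plain first-order logic, with valuations as answers. Arrays and bounded quantifiers are not treated.

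### 1.3 An Example

Take the following formula over the natural numbers:

$$\forall y\,\bigl(y=x+1\rightarrow (x=2\vee y<5)\wedge(x=3\vee\neg(y<5))\bigr). \tag{1}$$

The mechanism of Apt and Bezem ends in an error, and so does the semantics of Apt (2000). Yet no knowledge of arithmetic is needed to see that $x$ must equal $2$ or $3$, since otherwise $y<5$ would be both true and false. Testing these two values leaves the single answer $\{x/3\}$. Both translations return this answer without errors.

### 1.4 Plan of the Paper

Section 2 recalls the mechanism and defines the translations. Section 3 contains the soundness and completeness theorems, and Section 4 deals with their cost and limits. Section 5 discusses related work. Section 6 presents the example that gives the lower bounds, and Section 7 lists open questions. The remaining longer proofs are in the Appendix.

## 2 Computation Mechanism

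### 2.1 Computation Trees

Fix a first-order language with equality. Formulas are built from atoms and the empty conjunction $\Box$ using $\neg,\wedge,\vee,\rightarrow,\exists$. We write $\forall\bar y$ for $\neg\exists\bar y\neg$, and the empty disjunction is $\neg\Box$. Constants are function symbols of arity $0$. Bound variables are kept distinct from all other variables.

A *block* is a subformula $\exists\bar y\,\chi$ in which $\exists\bar y$ is a maximal string of existential quantifiers. The *rank* of a formula is the nesting depth of its blocks.

Let $I$ be an interpretation. An *extension* of $I$ is an interpretation that has $I$ as a substructure, possibly $I$ itself. A *valuation* is a finite map from variables to elements. An expression is *$\alpha$-closed* if the valuation $\alpha$ assigns all its free variables, and $\phi^\alpha$ denotes $\phi$ with the values of $\alpha$ filled in. We write $\exists(\cdot)$ and $\forall(\cdot)$ for existential and universal closure.

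The tree $[\![\phi]\!]_\alpha$ is obtained by processing the conjuncts of $\phi$ from left to right.

- When no conjunct remains, the current valuation becomes a success leaf.
- A closed atom is tested, and gives a failure leaf if it is false. An equation between an unassigned variable and a closed term is executed as an assignment. Any other atom gives an error leaf.
- A disjunction creates two branches. A quantifier $\exists x$, with $x$ fresh, is dropped.
- For $\neg\chi$ and $\chi\rightarrow\chi'$ the truth value of $\chi$ is read off from a subsidiary tree for $\chi$. This requires $\chi$ to be closed and its tree to be determined. Otherwise an error leaf results.

A tree is *successful* if it has a success leaf, and *failed* if all its leaves are failures. We use four facts. The first is the Soundness Theorem of Apt and Bezem. The others follow from the rules by immediate inductions.

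- **(F1)** Each success leaf $\beta$ of $[\![\phi]\!]_\alpha$ extends $\alpha$ and makes $\forall(\phi^\beta)$ true. If the tree is failed, then $\exists(\phi^\alpha)$ is false.
- **(F2)** The tree does not change when $I$ is replaced by an extension.
- **(F3)** The leaves of $[\![\phi\wedge\psi]\!]_\alpha$ are those of $[\![\phi]\!]_\alpha$, with each success leaf $\beta$ replaced by the leaves of $[\![\psi]\!]_\beta$.
- **(F4)** If $\phi$ is quantifier-free and $\alpha$-closed, its tree has no error leaves and all its success leaves equal $\alpha$.

### 2.2 Stability

The variables $\bar u$ in the domain of $\alpha$ are the *inputs*. The other free variables $\bar x$ of $\phi$ are the *outputs*. Auxiliary formulas derived from $\phi$ are considered with the same list $\bar x$, even if some outputs do not occur in them.

**Definition 1 (solution, answer, stability).** Let $\alpha$ be a valuation in $I$ and let $J$ extend $I$.

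- A *candidate* in $J$ is a valuation $\sigma\supseteq\alpha$ in $J$ with domain $\bar u\cup\bar x$. It is a *solution* if it satisfies $\phi$ in $J$.
- An *answer* is a valuation $\beta\supseteq\alpha$ with values in $I$ and domain contained in $\bar u\cup\bar x$.
- A set $B$ of answers *describes* $\phi$ in $J$ if the solutions in $J$ are exactly the candidates that extend a member of $B$.
- The formula $\phi$ is *stable at $\alpha$* if one set of answers, finite or not, describes it in all extensions of $I$.
- A tree *solves* $\phi$ if it has no error leaves and its success leaves, with local variables deleted, describe $\phi$ in $I$. ⊠

In particular, an $\alpha$-closed formula is stable exactly when it has the same truth value in all extensions of $I$.

**Lemma 1.**

(i) If $[\![\phi]\!]_\alpha$ has no error leaves, then it solves $\phi$, and $\phi$ is stable at $\alpha$.

(ii) If $[\![\phi]\!]_\alpha$ is determined, then $\exists\bar x\,\phi$ is stable at $\alpha$.

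**Proof.** (i) By (F1), every candidate that extends a success leaf is a solution. Suppose that a solution $\sigma$ extends no success leaf. Take fresh variables $\bar z$ and put $\alpha'=\alpha\cup\{\bar z/\sigma(\bar x)\}$. By (F3) the tree $[\![\phi\wedge\bar x=\bar z]\!]_{\alpha'}$ is failed, contrary to (F1). So the tree solves $\phi$. By (F2) the same leaves describe $\phi$ in every extension.

(ii) Combine (F1) and (F2). ⊠

The necessity of stability is not peculiar to this mechanism. Call an algorithm a *black-box mechanism* if it accesses $I$ only by applying functions and relations to the values of $\alpha$ and to values so obtained. It need not terminate. Its behaviour is the same over all extensions of $I$. Suppose that it is sound over all interpretations. Then it can return a set of answers as complete only if $\phi$ is stable, and it can decide satisfiability only if $\exists\bar x\,\phi$ is stable.

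### 2.3 Patterns and Solved Forms

Let $\mu$ be quantifier-free. Let $T$ consist of the subterms of $\mu$ and the outputs $\bar x$.

**Definition 2 (pattern).** A *pattern* $\pi$ consists of an equivalence relation $\sim$ on $T$ and a truth value for each relational atom of $\mu$, that is, each atom other than an equation. Whenever $\bar s\sim\bar t$ componentwise, we require that

- $f(\bar s)\sim f(\bar t)$, if both terms are in $T$;
- $p(\bar s)$ and $p(\bar t)$ get the same value, if both occur in $\mu$.

An equation $s=t$ is true in $\pi$ if $s\sim t$. We write $\Pi(\mu)$ for the set of patterns that make $\mu$ true. Every candidate *realizes* the pattern that records its own equalities and truth values.

Some classes of $\pi$ are *known*. Each known class receives a *name*, which is a term over the inputs. We write $\tau_t$ for the name of the class of $t$.

- A class that contains an input is known, and is named by one such input.
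- Suppose that $f(t_1,\dots,t_r)\in T$, that all $t_i$ are known, and that the class of $f(\bar t)$ is not yet known. Then this class becomes known, with name $f(\tau_{t_1},\dots,\tau_{t_r})$.

The second step is repeated, in some fixed order, as long as possible. The formula $\gamma_\pi$ is the conjunction of the following literals:

1. $u=\tau_u$ for each input $u\in T$, and $f(\tau_{t_1},\dots,\tau_{t_r})=\tau_{f(\bar t)}$ for each $f(\bar t)\in T$ with known arguments;
2. $\neg(\tau_s=\tau_t)$ for known $s\not\sim t$;
3. $p(\tau_{t_1},\dots,\tau_{t_r})$ or its negation, as $\pi$ prescribes, for each relational atom $p(\bar t)$ of $\mu$ with known arguments.

The formula $\delta_\pi$ is the conjunction of the equations $x=\tau_x$ for the known outputs $x$. ⊠

**Lemma 2.**

(i) A candidate that realizes $\pi$ gives each known $t$ the value of $\tau_t$, and satisfies $\gamma_\pi\wedge\delta_\pi$.

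(ii) If $\gamma_\pi$ is true at $\alpha$ in $I$, then $\pi$ is realized in an extension of $I$ by a candidate that maps all unknown outputs outside $I$.

**Proof.** See Appendix A.1. ⊠

Put $E\bar x\,\mu=\bigvee_{\pi\in\Pi(\mu)}\gamma_\pi$. This is a quantifier-free formula over the inputs, and Lemma 2 gives

$$E\bar x\,\mu\text{ is true at }\alpha\iff\mu\text{ has a solution in some extension of }I. \tag{2}$$

In particular, $\mu\rightarrow E\bar x\,\mu$ is valid.

**Definition 3 (solved form).** Let $\lambda$ and $\mu$ be quantifier-free. For $\pi\in\Pi(\mu)$ put $\eta_\pi=E\bar x\,(\delta_\pi\wedge\neg\lambda)$. With all disjunctions ranging over $\Pi(\mu)$, put

$$S=\bigvee(\gamma_\pi\wedge\delta_\pi),\qquad H=\bigvee(\gamma_\pi\wedge\eta_\pi),\qquad D=\bigvee(\gamma_\pi\wedge\neg\eta_\pi).\qquad\boxtimes$$

Think of $\lambda$ and $\mu$ as a lower and an upper approximation of a formula. Then $S$ lists the answers that $\mu$ suggests. The test $H$ says that one of them is not guaranteed by $\lambda$, and $D$ says that one of them is. Only inputs occur in $H$ and $D$.

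**Lemma 3.**

(i) The formulas $\mu\rightarrow S$, $\ \neg H\wedge S\rightarrow\lambda$, $\ D\rightarrow\exists\bar x\,\lambda$ and $E\bar x\,\mu\leftrightarrow H\vee D$ are valid.

(ii) If one set of answers describes both $\lambda$ and $\mu$ in all extensions of $I$, then $H$ is false at $\alpha$.

**Proof.** See Appendix A.1. ⊠

### 2.4 The Two Translations

**Definition 4 (translations).** We define quantifier-free formulas $\phi^-,\phi^*,\phi^+$ by induction. All three operations fix atoms and $\Box$, commute with $\wedge$ and $\vee$, and treat $\chi\rightarrow\chi'$ as $\neg\chi\vee\chi'$. For negation,

$$(\neg\chi)^-=\neg\chi^+,\qquad(\neg\chi)^*=\neg\chi^*,\qquad(\neg\chi)^+=\neg\chi^-.$$

For a block, with $\bar y$ in the role of the outputs,

$$(\exists\bar y\,\chi)^-=D,\qquad(\exists\bar y\,\chi)^*=E\bar y\,\chi^*,\qquad(\exists\bar y\,\chi)^+=E\bar y\,\chi^+,$$

where $D$ is formed from $\lambda=\chi^-$ and $\mu=\chi^+$.

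Given the inputs and outputs of $\phi$, consider the formula

$$(\neg H\wedge S)\vee(H\wedge\phi). \tag{3}$$

With $\lambda=\phi^-$ and $\mu=\phi^+$ this is the *cautious translation* $\phi^{\mathsf c}$. With $\lambda=\mu=\phi^*$ it is the *bold translation* $\phi^{\mathsf b}$. ⊠

Each disjunct of $S$ consists of closed tests followed by assignments, so $[\![S]\!]_\alpha$ has no error leaves. By (F1), (F3) and (F4) we obtain a fifth fact.

- **(F5)** If $H$ is false at $\alpha$, the tree of (3) has no error leaves, and its success leaves are those of $[\![S]\!]_\alpha$. If $H$ is true, its success and error leaves are those of $[\![\phi]\!]_\alpha$, up to repetition.

## 3 Soundness and Completeness

We first record when the approximations are exact. An interpretation $I$ is *existentially closed* if, at every valuation in $I$, each quantifier-free formula with a solution in an extension has one in $I$. Every interpretation has an existentially closed extension (Hodges 1993, Section 8.2).

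**Definition 5 (tame, finitary).** Consider each block $\exists\bar y\,\chi$ of $\phi$, with the free variables of the block as inputs and $\bar y$ as outputs. The formula $\phi$ is *tame* if each such $\chi$ is stable at every input in every interpretation. It is *finitary* if each such $\chi$ has finitely many solutions at every input in every interpretation. ⊠

**Lemma 4.**

(i) The formulas $\phi^-\rightarrow\phi$ and $\phi\rightarrow\phi^+$ are valid.

(ii) If $\phi$ is tame, then $\phi^-$ and $\phi^+$ are logically equivalent to $\phi$.

(iii) The equivalence $\phi\leftrightarrow\phi^*$ holds in every existentially closed interpretation.

(iv) A set of answers that describes $\phi$ in all extensions of $I$ also describes $\phi^*$ in all of them.

**Proof.** See Appendix A.1. ⊠

**Theorem 1 (Soundness).** Let $\phi$ be a formula and $\alpha$ a valuation in $I$.

(i) The formula $\phi^{\mathsf c}$ is logically equivalent to $\phi$. Moreover:

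- each success leaf $\beta$ of $[\![\phi^{\mathsf c}]\!]_\alpha$ makes $\forall(\phi^\beta)$ true;
- if this tree is failed, then $\exists(\phi^\alpha)$ is false;
- if this tree has no error leaves, then it solves $\phi$.

(ii) The same three statements hold for $[\![\phi^{\mathsf b}]\!]_\alpha$ if $\phi$ is stable at $\alpha$, or if $I$ is existentially closed.

(iii) If $[\![\phi]\!]_\alpha$ is successful, failed or free of error leaves, then $[\![\phi^{\mathsf c}]\!]_\alpha$ and $[\![\phi^{\mathsf b}]\!]_\alpha$ have the same property.

**Proof.** See Appendix A.2. ⊠

**Theorem 2 (Completeness).** Suppose that $\phi$ is stable at $\alpha$.

(i) The tree $[\![\phi^{\mathsf b}]\!]_\alpha$ solves $\phi$.

(ii) If $\phi$ is tame, then $[\![\phi^{\mathsf c}]\!]_\alpha$ solves $\phi$.

(iii) If $\phi$ is a block with a tame body and has no solution, then $[\![\phi^{\mathsf c}]\!]_\alpha$ is failed.

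**Proof.** See Appendix A.3. ⊠

Stability is invariant under logical equivalence. So the hypothesis of (i) is insensitive to the order of conjuncts, to de Morgan's laws, and to the choice among the readings of implication that Apt and Bezem compare. For tame $\phi$, Lemma 1 and the two theorems show that $[\![\phi^{\mathsf c}]\!]_\alpha$ is free of errors if and only if $\phi$ is stable at $\alpha$.

Applying (i) to $\exists\bar x\,\phi$ gives the direct counterpart of the Restricted Completeness Theorem.

**Corollary 1.** Suppose that $\exists(\phi^\alpha)$ has the same truth value in all extensions of $I$. Then $[\![(\exists\bar x\,\phi)^{\mathsf b}]\!]_\alpha$ is successful if this value is true, and failed if it is false. ⊠

This hypothesis holds whenever $[\![\phi]\!]_\alpha$ is determined, and indeed whenever any sound black-box mechanism reaches a verdict. Formula (1) shows that it is strictly weaker than determinedness.

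Next, the bold translation finds an error-free program whenever one exists.

**Corollary 2.** For a formula $\phi$ with inputs $\bar u$ and outputs $\bar x$, the following are equivalent.

(a) $\phi$ is stable at every input in every interpretation.

(b) $\phi$ is logically equivalent to a formula over $\bar u,\bar x$ whose trees have no error leaves, at any input in any interpretation.

(c) $\phi^{\mathsf b}$ is such a formula.

**Proof.** Assume (a). By Theorem 2(i) and Lemma 1(i), every tree of $\phi^{\mathsf b}$ solves both $\phi$ and $\phi^{\mathsf b}$. This gives (c), and hence (b). Lemma 1(i) shows that (b) implies (a). ⊠

Finally, there is a criterion for the absence of errors that only counts solutions. It applies to formula (1).

**Corollary 3.** Every finitary formula is tame. If $\phi$ is finitary and has finitely many solutions at $\alpha$ in each extension of $I$, then $\phi$ is stable at $\alpha$ and $[\![\phi^{\mathsf c}]\!]_\alpha$ solves it.

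**Proof.** See Appendix A.3. ⊠

## 4 Cost and Limits

### 4.1 The Cost of Completeness

Put $\exp_0(n)=n$ and $\exp_{k+1}(n)=2^{\exp_k(n)}$. In the next two theorems $k\ge0$ is fixed, and the implied constants may depend on it.

**Theorem 3 (Upper Bounds).** Let $\phi$ have rank at most $k$ and length $n$.

(i) Both translations can be computed in time $\exp_{k+1}(n^{O(1)})$. In the cases covered by Theorem 2, the same bound holds for the number of function and relation evaluations in the resulting computation.

(ii) Suppose that $\phi$ is stable and has finitely many solutions at every input in every interpretation. Then a formula as in Corollary 2(b) can be computed in time $\exp_k(n^{O(1)})$.

**Proof.** See Appendix A.4. ⊠

By Corollary 3 and the case $k=0$ of (ii), a quantifier-free formula that always has finitely many solutions can be made error-free in polynomial time.

Neither tower in Theorem 3 can be lowered.

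**Theorem 4 (Lower Bounds).** Take the language with six unary function symbols and a unary relation symbol $P$. For every $m\ge2$ there is a finitary formula $\phi(u,y)$ of rank $k$ and length $O(m^3)$ that has finitely many solutions at every input $u$ in every interpretation. Moreover, there are $I$ and $\alpha$ at which it has no solution and the following hold.

(i) Every sound black-box mechanism that reports failure at $\alpha$ tests $P$ more than $\exp_{k+1}(m-1)$ times.

(ii) Every logically equivalent formula whose tree at $\alpha$ is determined has length at least $\exp_k(m-1)/3$.

**Proof.** See Section 6. ⊠

By Corollary 3 these formulas are tame and everywhere stable. So they fall under both parts of Theorem 3.

### 4.2 Two Limits

One may ask for a single translation with the soundness of $\phi^{\mathsf c}$ and the completeness of $\phi^{\mathsf b}$. One may also ask for a bound on the length of a program that has to find just one solution. Neither exists.

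**Theorem 5.** There is a finite language in which the following hold, with $\psi(y)$ ranging over quantifier-free formulas and $\varepsilon$ denoting the empty valuation.

(i) No algorithm turns each sentence $\exists y\,\psi$ into a logically equivalent formula whose tree at $\varepsilon$ is determined whenever $\exists y\,\psi$ is stable.

(ii) Consider those $\psi$ that are logically equivalent to a formula whose tree at $\varepsilon$ is determined in every interpretation. The length of the shortest such formula has no computable bound in the length of $\psi$.

**Proof.** See Appendix A.5. ⊠

Part (i) also shows that Theorem 2(iii) cannot be extended from failure to success.

## 5 Relation to Other Approaches

### 5.1 Refinements of Formulas as Programs

Apt (2000) gives a denotational semantics whose answers may contain variables. His soundness theorem includes the analogue of the first assertion of Lemma 1(i). Apt and Vermeulen (2002) add a constraint store and prove soundness for a range of store policies. Vermeulen (2003, 2004) studies a stronger version of Apt's semantics and an axiomatization. We know of no result in this line of work that achieves completeness for all stable formulas.

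Corollary 1 covers the verdicts of all these semantics, as long as they use the interpretation as a black box. It does not cover solvers for a particular domain, such as Gaussian elimination. Nor do we produce non-ground answers such as $\{x/f(y)\}$.

### 5.2 Quantifier Elimination

Winkler (1975) showed that the empty theory in any language has a model completion; see also Jeřábek (2020). The formula $E\bar x\,\mu$ is known as a *cover* or *uniform interpolant* (Gulwani and Musuvathi 2008). Ghilardi, Gianola and Kapur (2020) compute it in exponential time.

Lemma 2 and Lemma 4(iii) are versions of these known results. Lemma 6 in the Appendix amounts to the known description of algebraic closure in that model completion (see Kruckman and Ramsey 2018). What we add is the test $H$, the completeness theorems built on it, and the bounds on the resulting programs.

### 5.3 Safe Queries and Preservation Theorems

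Stability is related to domain independence for queries with functions (Escobar-Molano, Hull and Jacobs 1993) and to safety, which Avron, Lev and Levi (2018) characterize syntactically. Benedikt et al. (2016) obtain executable queries from proofs of a semantic property. The use of lower and upper executable approximations appears in Nash and Ludäscher (2004).

For formulas without outputs, the equivalence of (a) and (b) in Corollary 2 is essentially classical: a formula preserved under substructures and extensions has a quantifier-free equivalent. Theorem 2(i) needs stability only at the given input in the given interpretation. It needs no proof of that fact, and its cost is bounded in advance. In contrast, for preservation under substructures alone there is no computable bound on the equivalent universal sentence. This result is due to Gurevich; see Chen and Flum (2020).

The idea of letting each level of a tower measure the next goes back to Stockmeyer (1974). Dawar et al. (2007) prove non-elementary lower bounds for other normal forms. The additional difficulty in the next section is that our formulas must be finitary in all interpretations.

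## 6 Example: a Short Formula with Only Long Programs

We now prove Theorem 4. The function symbols are $l,r,\mathit{up},\mathit{nx},\mathit{ct},\mathit{pt}$. The first three describe a binary tree, and $\mathit{nx}$ links elements into a list. Each node $y$ has a *certificate*, which is a list starting at $\mathit{ct}(y)$. Its members point, by $\mathit{pt}$, to the nodes on the path from the root to $y$. The certificates at one level are the trees of the previous level.

Let $C(u,z,z')$ be the formula

$$(z'=l(z)\vee z'=r(z))\wedge\mathit{up}(z')=z\wedge\neg(z'=u).$$

Let $R_0(u,y)$ be $\bigvee_{i<m}y=\mathit{nx}^i(u)$, and let $R_{j+1}(u,y)$ be

$$\begin{aligned}
&R_j(\mathit{ct}(y),\mathit{ct}(y))\ \wedge\ \mathit{pt}(\mathit{ct}(y))=u\ \wedge\\
&\forall w\,\Bigl(R_j(\mathit{ct}(y),w)\rightarrow \mathit{pt}(w)=y\ \vee\\
&\qquad\qquad\bigl(R_j(\mathit{ct}(y),\mathit{nx}(w))\wedge C(u,\mathit{pt}(w),\mathit{pt}(\mathit{nx}(w)))\bigr)\Bigr).
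\end{aligned}$$

In $R_1$ we replace the quantifier by the equivalent conjunction over the $m$ terms $\mathit{nx}^i(\mathit{ct}(y))$. Then $R_1$ is quantifier-free and has length $O(m^3)$. Each further level adds one to the rank and multiplies the length by at most a constant.

Put $N_0=m$ and $N_{j+1}=2^{N_j}-1$. By induction, $N_j>\exp_j(m-1)$. Write $R_j[d]$ for the set of all $e$ such that $R_j(d,e)$ holds.

**Lemma 5.** In every interpretation, $|R_j[d]|\le N_j$ for all $d$. For each $j$, equality holds for some interpretation and some $d$.

**Proof.** The bound is clear for $j=0$. Suppose that $R_{j+1}(d,e)$ holds. Put $w_i=\mathit{nx}^i(\mathit{ct}(e))$ and $z_i=\mathit{pt}(w_i)$, so that $z_0=d$.

Assume that $z_0,\dots,z_{i-1}$ all differ from $e$. By the definition of $R_{j+1}$, the elements $w_0,\dots,w_i$ lie in $R_j[\mathit{ct}(e)]$, and $C(d,z_h,z_{h+1})$ holds for $h<i$. If $z_h=z_{h'}$ with $h<h'\le i$, then applying $\mathit{up}$ exactly $h$ times gives $d=z_{h'-h}$, which $C$ forbids. So $z_0,\dots,z_i$ are distinct. Hence $w_0,\dots,w_i$ are distinct, and $i<N_j$.

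It follows that $e$ is reached from $d$ by fewer than $N_j$ applications of $l$ and $r$. This leaves at most $2^{N_j}-1$ possibilities for $e$.

For equality we build finite partial structures $A_j$. Each has a list of $N_j$ distinct elements, linked by $\mathit{nx}$ and starting at a root $d$, on which $\mathit{pt}$ is undefined. In every interpretation that extends $A_j$, the set $R_j[d]$ will be exactly this list. For $A_0$ take a list of $m$ elements.

For $A_{j+1}$ take a full binary tree with $N_j$ levels, with $l,r,\mathit{up}$ as usual. Link its $N_{j+1}$ nodes by $\mathit{nx}$, starting at the root $d$. For each node $e$ add a disjoint copy of $A_j$, and let $\mathit{ct}(e)$ be the root of that copy. Let $\mathit{pt}$ map the list of the copy, in order, to the path from $d$ to $e$, and map any remaining members to $e$.

Each node $e$ then satisfies $R_{j+1}(d,e)$ in every interpretation that extends $A_{j+1}$. By the bound just proved, no other element does. ⊠

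**Proof of Theorem 4.** Let $\phi(u,y)$ be $R_{k+1}(u,y)\wedge P(y)$. It has rank $k$ and length $O(m^3)$. Its solutions, and the solutions of the body of each of its blocks, lie in sets of the form $R_j[d]$. So Lemma 5 gives the finiteness claims.

Complete $A_{k+1}$ to an interpretation $I$ in which $P$ is empty, and let $\alpha$ assign the root $d$ to $u$. Then $\phi$ has no solution.

(i) Suppose that a mechanism reports failure without testing $P$ at some $e\in R_{k+1}[d]$. It also reports failure when $P$ is changed to $\{e\}$, and this is unsound. So it makes at least $N_{k+1}$ tests.

(ii) Let an equivalent formula of length $s$ have a determined tree at $\alpha$. By (F1) this tree is failed. Along any path, including a path into subsidiary trees, each occurrence of an atom is executed at most once. So every element handled is obtained from $d$ by at most $s$ function applications. There are at most $7^s$ such elements. By the proof of (i), $7^s\ge N_{k+1}$, and so $s\ge\exp_k(m-1)/3$. ⊠

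## 7 Future Work

*Non-ground answers.* It would be useful to have an analogue of Theorem 2 for the answers of Apt (2000). These may mention local variables, as with $\exists y\,z=f(y)$, and such information is lost in an existentially closed extension.

*Built-in theories.* If stability is required only over models of a given theory, more formulas become stable. For which theories does a total complete translation still exist?

*Arrays and bounded quantifiers.* These rely on a standard sort of integers, which should not be enlarged. A notion of stability that respects this is needed before the results can be applied to the full programming language of Apt and Bezem.

## Appendix

### A.1 Proofs of Lemmas 2–4

**Lemma 2.** (i) Use induction on the order in which the classes become known. A class named by an input has the value of that input. A class that becomes known through $f(\bar t)$ has the value of $f(\bar t)$, which by induction is the value of its name. Each conjunct of $\gamma_\pi\wedge\delta_\pi$ now follows from the fact that $\pi$ is realized.

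(ii) Let the domain of $J$ be that of $I$, together with one new element for each unknown class. For $t\in T$ let $h(t)$ be $\tau_t^\alpha$ if $t$ is known, and the new element of its class otherwise. By the literals of type 2, $h(s)=h(t)$ if and only if $s\sim t$.

On tuples from $I$, interpret all symbols as in $I$. For each $f(\bar t)\in T$ with an unknown argument, put $f^J(h(\bar t))=h(f(\bar t))$. For each relational atom $p(\bar t)$ of $\mu$ with an unknown argument, give $p^J(h(\bar t))$ the value that $\pi$ prescribes. These tuples contain a new element, so there is no conflict with $I$. The two conditions on patterns exclude conflicts among the new entries. Fill in the remaining entries arbitrarily.

When all arguments are known, the same equalities and truth values hold by the literals of types 1 and 3. Let $\sigma$ extend $\alpha$ by $\sigma(x)=h(x)$ for the outputs $x$. For inputs $u\in T$ we have $\sigma(u)=h(u)$ by type 1. Induction on terms gives $t^\sigma=h(t)$ for all $t\in T$. So $\sigma$ realizes $\pi$. ⊠

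**Lemma 3.** (i) The implication $\mu\rightarrow S$ follows from Lemma 2(i). By (2), $\delta_\pi\wedge\neg\lambda\rightarrow\eta_\pi$ is valid, and hence so is

$$\delta_\pi\wedge\neg\eta_\pi\rightarrow\lambda.$$

Since $\neg H\wedge\gamma_\pi$ implies $\neg\eta_\pi$, we get $\neg H\wedge S\rightarrow\lambda$. Since $\exists\bar x\,\delta_\pi$ is valid and $\eta_\pi$ contains no outputs, we get $D\rightarrow\exists\bar x\,\lambda$. The last equivalence is propositional.

(ii) Let $B$ be the given set, and let $\pi\in\Pi(\mu)$ have $\gamma_\pi$ true at $\alpha$. Take $\sigma$ from Lemma 2(ii). It is a solution of $\mu$, so it extends some $\beta\in B$.

The values of $\beta$ lie in $I$. Hence each output $x$ that $\beta$ assigns is known, and $\beta(x)=\tau_x^\alpha$ by Lemma 2(i). So in any extension of $I$, every candidate that satisfies $\delta_\pi$ extends $\beta$, and therefore satisfies $\lambda$. By (2), $\eta_\pi$ is false. As $\pi$ was arbitrary, $H$ is false. ⊠

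**Lemma 4.** Parts (i)–(iii) are proved by induction on $\phi$. Only the case of a block $\exists\bar y\,\chi$ needs an argument.

(i) By Lemma 3(i), the induction hypothesis and (2), each formula in the following list implies the next:

$$D,\qquad\exists\bar y\,\chi^-,\qquad\exists\bar y\,\chi,\qquad\exists\bar y\,\chi^+,\qquad E\bar y\,\chi^+.$$

(ii) By induction, $\chi^-$ and $\chi^+$ are equivalent to $\chi$, which is stable everywhere. By Lemma 3(ii) the test $H$ of this block is false everywhere. By Lemma 3(i) the two ends of the above list are then equivalent.

(iii) In an existentially closed interpretation, (2) says that $E\bar y\,\chi^*$ is equivalent to $\exists\bar y\,\chi^*$. By induction the latter is equivalent there to $\exists\bar y\,\chi$.

(iv) Let $B$ be the given set and $\sigma$ a candidate in an extension $J$ of $I$. Take an existentially closed extension $K$ of $J$. Since $\phi^*$ is quantifier-free, $\sigma$ satisfies it in $J$ exactly when it does so in $K$. By (iii), this means that $\sigma$ satisfies $\phi$ in $K$. As $K$ extends $I$, this holds exactly when $\sigma$ extends a member of $B$. ⊠

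### A.2 Proof of the Soundness Theorem 1

Suppose that all candidates in $I$ satisfy $\lambda\rightarrow\phi$ and $\phi\rightarrow\mu$. By Lemma 3(i) they then satisfy $\neg H\rightarrow(\phi\leftrightarrow S)$. So formula (3) has the same solutions in $I$ as $\phi$. The three statements about the tree follow by applying (F1) and Lemma 1(i) to (3).

For $\phi^{\mathsf c}$ the supposition always holds, by Lemma 4(i). This proves (i). For $\phi^{\mathsf b}$ it holds under either hypothesis of (ii), by Lemma 4(iv) or Lemma 4(iii).

For (iii) we may assume by (F2) that $I$ is existentially closed, so that the three statements hold for both translations. If $H$ is true at $\alpha$, the claim is immediate from (F5). If $H$ is false, the new tree has no error leaves and hence solves $\phi$. It is then successful if $\phi$ has a solution, and failed otherwise. By (F1) this agrees with any verdict of $[\![\phi]\!]_\alpha$. ⊠

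### A.3 Proofs of the Completeness Theorem 2 and Corollary 3

**Theorem 2.** Let $B$ describe $\phi$ in all extensions of $I$.

(i) By Lemma 4(iv), $B$ also describes $\phi^*$ in all extensions. By Lemma 3(ii), $H$ is false at $\alpha$. By (F5) the tree has no error leaves, and by Theorem 1(ii) it solves $\phi$.

(ii) By Lemma 4(ii), $B$ describes both $\phi^-$ and $\phi^+$ in all extensions. Conclude as in (i), using Theorem 1(i).

(iii) Write $\phi$ as $\exists\bar y\,\chi$. Here $B$ is empty, so $\phi$ has no solution in any extension. Suppose that $\gamma_\pi$ is true at $\alpha$ for some $\pi\in\Pi(\phi^+)$. By Lemma 2(ii), the formula $\phi^+=E\bar y\,\chi^+$ has a solution $\sigma$ in an extension of $I$. By (2), $\sigma$ satisfies $\exists\bar y\,\chi^+$ in a further extension. By Lemma 4(ii) it satisfies $\phi$ there, a contradiction.

So all these $\gamma_\pi$ are false. Hence $H$ is false and $[\![S]\!]_\alpha$ is failed, and (F5) applies. ⊠

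For Corollary 3 we need one more lemma.

**Lemma 6.** Let $\mu$ be quantifier-free, with finitely many solutions at $\alpha$ in each extension of $I$. If $\pi\in\Pi(\mu)$ and $\gamma_\pi$ is true at $\alpha$, then all outputs are known in $\pi$. Consequently $\mu$ is stable at $\alpha$.

**Proof.** Suppose that some output is unknown. The formula $\gamma_\pi$ remains true in extensions, so Lemma 2(ii) can be applied repeatedly. This gives a chain of extensions, each with a solution that is not in the preceding one. Since $\mu$ is quantifier-free, it has infinitely many solutions in the union of the chain, a contradiction.

By Lemma 2(i), every solution in every extension therefore takes its values in $I$. So the set of solutions in $I$ describes $\mu$ in all extensions. ⊠

**Corollary 3.** We show by induction on the rank that finitary formulas are tame. The body $\chi$ of a block is finitary and of smaller rank, so it is tame. By Lemma 4(ii) it is equivalent to the quantifier-free formula $\chi^+$. By Lemma 6 it is stable everywhere, as required.

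The same two lemmas, applied to $\phi$ itself, show that $\phi$ is stable at $\alpha$. Now use Theorem 2(ii). ⊠

### A.4 Proof of Theorem 3

(i) Let $s$ be the total length of $\lambda$, $\mu$ and $\bar x$. There are at most $s^s2^s$ patterns for $\mu$. A name is built in at most $s$ steps from symbols of arity at most $s$, so its length is at most $(s+1)^s$.

Every subterm of a name is a name. Hence $\delta_\pi\wedge\neg\lambda$, although possibly long, has at most $2s$ distinct subterms and at most $s$ relational atoms. The same estimates, with $2s$ in place of $s$, apply to its patterns. So $E\bar x\,\mu$, $S$, $H$ and $D$ can be written down in time $2^{s^{O(1)}}$.

By induction on the rank, $\phi^-,\phi^*,\phi^+$ can be computed in time $\exp_k(n^{O(1)})$. Forming (3) costs one more exponential.

In the cases covered by Theorem 2, $H$ is false, so the copy of $\phi$ in (3) is never reached. The formulas $\gamma_\pi$ and $\delta_\pi$ are conjunctions of literals, and $\eta_\pi$ is a disjunction of such conjunctions. Hence each occurrence of an atom in (3) is evaluated at most once.

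(ii) By Lemma 4(iv), $\phi$ is logically equivalent to $\mu=\phi^*$. If there are no outputs, $\mu$ itself is error-free by (F4). Otherwise let $s=|T|$, with $T$ as in Section 2.3.

By Lemmas 6 and 2(i), the values of the outputs in any solution are values of names of its pattern. List the values of these names in the order of their creation, repeating the first one to obtain exactly $s$ entries. Each entry is the value of an input, or results from applying a function symbol to earlier entries.

For $1\le i\le s$ let $\theta_i$ be

$$\bigvee_u z_i=u\ \vee\ \bigvee_f\exists\bar v\,\Bigl(\bigwedge_j\bigl(\bigvee_{h<i}v_j=z_h\bigr)\wedge z_i=f(\bar v)\Bigr),$$

where $u$ and $f$ range over the inputs and function symbols of $\mu$. Consider

$$\exists\bar z\,\Bigl(\theta_1\wedge\dots\wedge\theta_s\wedge\bigwedge_{x\in\bar x}\bigl(\bigvee_{i\le s}x=z_i\bigr)\wedge\mu\Bigr).$$

This formula implies $\mu$, and by the preceding paragraph $\mu$ implies it. Every equation before $\mu$ is an assignment when it is reached, and $\mu$ is closed when it is reached. So no error leaf occurs. The formula can be written down in time polynomial in $n$ and the length of $\mu$. ⊠

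### A.5 Proof of Theorem 5

Take a finitely presented monoid with unsolvable word problem (Post 1947), with defining relations $a_i=b_i$. Use a constant $c$ and one unary function symbol for each generator, and read words as compositions. For words $v,w$ let $\psi(y)$ be

$$\bigvee_i\neg\bigl(a_i(y)=b_i(y)\bigr)\ \vee\ v(c)=w(c).$$

If $v=w$ in the monoid, then $\exists y\,\psi$ is valid. Otherwise it is false in the monoid acting on itself, with $c$ the unit. So validity of sentences $\exists y\,\psi$ is undecidable.

Let $T_s$ be the finite set of closed terms with at most $s$ symbols. As in Section 6, the tree at $\varepsilon$ of a formula of length $s$ handles only values of terms in $T_s$. Its status can therefore be computed from the pattern of equalities on $T_s$. Every pattern on $T_s$ occurs in some interpretation: take its classes as the domain and complete the functions arbitrarily. So it is decidable whether such a tree is successful in all interpretations. For the same reason, validity of quantifier-free sentences is decidable.

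(i) A valid sentence is stable in every interpretation. By (F1), $\exists y\,\psi$ would therefore be valid exactly when the tree of its translation is successful in all interpretations. This would decide validity.

(ii) Suppose that $g$ is a computable bound, and let $s=g(|\psi|)$, where $|\psi|$ is the length of $\psi$. Assume that $\exists y\,\psi$ is valid. By Herbrand's theorem, some disjunction $\psi(t_1)\vee\dots\vee\psi(t_q)$ with closed terms $t_i$ is valid. The formula

$$\bigl((y=t_1\vee\dots\vee y=t_q)\wedge\psi\bigr)\vee\psi$$

is equivalent to $\psi$, and its tree is always successful.

Hence some equivalent formula of length at most $s$ has a tree that is always determined, and by (F1) always successful. In any interpretation, a success leaf either gives $y$ the value of a term in $T_s$, or leaves $y$ unassigned, in which case $\psi(c)$ holds. So $\bigvee_{t\in T_s}\psi(t)$ is valid.

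Conversely, the validity of this disjunction implies that of $\exists y\,\psi$. The former is decidable and the latter is not, a contradiction. ⊠
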